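# Spatially Coupled Sparse Regression Codes with Random Shifts: Self-Seeding and Exact State Evolution Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\omega,\Lambda)$ base matrix of a spatially coupled sparse regression code has exactly one column starting at each position, and relies on termination to start decoding. We ask what happens when the starting positions are Poisson distributed. We answer this for the asymptotic state evolution of Hsieh, Rush and Venkataramanan, as $\omega\to\infty$, where success means that all but a vanishing fraction of the columns decode. When $\Lambda=e^{\alpha\omega}$ with $\alpha$ large enough, terminated and tail-biting chains have the same sharp threshold $R^*$. It lies strictly between the uncoupled threshold and capacity, and is below $3/2$ nats at every signal-to-noise ratio. We identify $R^*$ as the crossing point of two explicit large deviation exponents, and determine both thresholds for every $\alpha$. We then show that comb-shaped columns restore every rate below capacity on exponentially long chains, with no termination, power allocation or coordination of the shifts.

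## I. Introduction

Consider the additive white Gaussian noise channel with noise variance $\sigma^2$ and average input power $P$. With $\text{snr}=P/\sigma^2$, its capacity is $\mathcal C=\frac12\ln(1+\text{snr})$ nats.

A sparse regression code (SPARC) [1] forms each codeword by adding one column from each of the $L$ sections of an $n\times ML$ Gaussian matrix. Its rate is $R=(L\ln M)/n$. In a spatially coupled SPARC [2], [3], the matrix is divided into blocks whose variances are given by a *base matrix* $W$.

Hsieh, Rush and Venkataramanan [3] showed that, as $M\to\infty$, the state evolution of the approximate message passing (AMP) decoder becomes a threshold rule on the columns of $W$. For a constant base matrix, this rule succeeds only below
$$R_0=\frac{\text{snr}}{2(1+\text{snr})}.$$
For their band-diagonal $(\omega,\Lambda)$ matrices it reaches every rate below $\mathcal C$. Concentration of the decoder around state evolution was proved in [4], and power allocation within the band was studied in [5].

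The $(\omega,\Lambda)$ matrix has two designed features. Its columns are evenly staggered, and its two ends are lightly loaded, which provides a seed. Closing it into a circle lowers the threshold to $R_0$. In this paper we ask whether a coupling gain survives when *both* features are removed, so that the columns start at independent random positions on a circle. This is the situation when each column is the packet of an uncoordinated user.

Random delays are known to produce coupling in multiple access [6]–[8]. Truhachev and Schlegel [6] analyze regular delays, and remark without analysis that Poisson delays behave similarly. Sandgren et al. [7] apply density evolution to Poisson arrivals, and find a much higher threshold with a boundary than without one. Deliberately placed seeds are studied in [9], [10]. For SPARCs, we show that the picture in [6], [7] is correct on chains of subexponential length. On sufficiently long chains, Poisson shifts lose a fixed amount of rate, and the boundary no longer matters.

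The closest mathematical work is on bootstrap percolation, where growth from rare droplets goes back to Aizenman and Lebowitz [11]. Falgas-Ravry and Sarkar [12] treat random geometric graphs, using Poisson large deviations to decide whether an infection starts and whether it is stopped. They also show that large discs grow in two dimensions. We use both ideas. Their rule counts infected neighbours, whereas ours is a nonlinear function of the whole local density profile. Our main step is to prove that, in the relevant range of rates, the most likely fluctuation that decodes *one* column also launches a full decoding wave. This makes the threshold exact.

### A. Structure of the paper and main contributions

Section II defines the random base matrix. Section III computes the exponent $E_s$ of a fluctuation that starts decoding, and the exponent $E_b$ of one that stops a wave. They cross at a single rate $R^*\in(R_0,\mathcal C)$.

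Section IV contains the main results. Proposition 1 gives the thresholds when $\omega\to\infty$, $\Lambda/\omega\to\infty$ and $(\ln\Lambda)/\omega\to\alpha$. As $\alpha$ grows, the tail-biting threshold rises from $R_0$ to $R^*$, and the terminated threshold falls from $\mathcal C$ to $R^*$. Proposition 2 shows that, on exponentially long chains, any $R<\mathcal C$ is achieved by spreading each column over a comb of length $O(\omega)$. Section V gives numerical values.

As in [3], all results concern the asymptotic state evolution. Thus $L,M,n\to\infty$ before the base matrix grows. Decoding without a designed seed at rates above $R_0$ needs a chain of length exponential in $\omega$.

*Notation*: We write $\nu=1/\text{snr}$, $\rho=2R$, $\rho_0=2R_0=1/(1+\nu)$ and $\rho_1=2\mathcal C=\ln(1+1/\nu)$. The value of $\text{snr}\in(0,\infty)$ is fixed. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $\omega\to\infty$.

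## II. Randomly shifted SPARC construction

**Definition 1.** Fix a *shape* $K$, which is a set of $\omega$ integers. Let $n_1,\dots,n_\Lambda$ be i.i.d. Poisson variables of mean 1. The base matrix has $L_C=\sum_xn_x$ columns, of which $n_x$ start at *site* $x$. A column starting at $x$ equals $PL_R/\omega$ in the rows $x+K$, and is zero elsewhere.

- In the *tail-biting* chain, $L_R=\Lambda$ and indices are taken modulo $\Lambda$.
- In the *terminated* chain, $K=\{0,\dots,\omega-1\}$ and $L_R=\Lambda+\omega-1$.

The entries of $W$ have average $P$. Setting $n_x\equiv1$ in the terminated chain gives the $(\omega,\Lambda)$ matrix. We always assume that $\omega\to\infty$ and $\Lambda/\omega\to\infty$.

The asymptotic state evolution [3, Lemma 1] starts from $\bar\psi_c^0=1$ and computes
$$\bar\phi_r^t=\sigma^2+\frac1{L_C}\sum_cW_{rc}\bar\psi_c^t,\qquad \bar\psi_c^{t+1}=1-\mathbb 1\Big\{\frac1{L_R}\sum_r\frac{W_{rc}}{\bar\phi_r^t}>2R\Big\}.\tag{1}$$
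Column $c$ is *decoded* when $\bar\psi_c^t=0$. Let $\mathcal E$ be the fraction of columns that are never decoded.

For a set $U$ of sites, let $N_r(U)$ be the number of columns that start in $U$ and cover row $r$. If $U$ is the set of undecoded sites, the test in (1) at site $x$ reads
$$\sum_{r\in x+K}\frac1{\nu\omega+\kappa N_r(U)}>\rho,\qquad \kappa=\frac{L_R}{L_C}.$$
The left side decreases when $U$ grows. By induction, the undecoded set shrinks with $t$ and grows with $\rho$.

Since $\kappa\to1$ in probability, the process is w.h.p. sandwiched between those with $\kappa=1$ and thresholds $\rho(1\pm\epsilon)$, for any $\epsilon>0$. All our conclusions hold on open ranges of $\rho$. We may therefore use the test
$$g(x,U):=\sum_{r\in x+K}\frac1{\nu\omega+N_r(U)}>\rho.\tag{2}$$

We use two elementary facts.

- If $g(x,I)\le\rho$ for all $x\in I$, then no column in $I$ is ever decoded. We call such an $I$ a *stopping set*.
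- Suppose that, uniformly over all but $o(\Lambda)$ sites, the columns at a site are decoded w.h.p. Then $\mathcal E\to0$ in probability, by the Cauchy–Schwarz inequality and $\mathbb E n_x^2=2$. In the same way, $\mathcal E\to1$ if they remain undecoded w.h.p.

The standard chain rule argument handles rates above capacity.

**Lemma 1.** *For any shape, if $R>\mathcal C$ then $\mathcal E\to1$ in probability.*

*Proof:* Let $U_t$ be the undecoded set after $t$ iterations. Since $\ln v\ge1-1/v$,
$$\sum_r\ln\frac{\nu\omega+N_r(U_t)}{\nu\omega+N_r(U_{t+1})}\ge\sum_{x\in U_t\setminus U_{t+1}}n_x\,g(x,U_t).$$
Suppose that $X$ columns are eventually decoded, of which $d_r$ cover row $r$. Write $N_r=N_r(U_0)$. Summing over $t$ and using convexity in $d_r$ gives
$$\rho X\le\sum_r\ln\frac{\nu\omega+N_r}{\nu\omega+N_r-d_r}\le\sum_{r:N_r>0}\frac{d_r}{N_r}\ln\Big(1+\frac{N_r}{\nu\omega}\Big).$$
A row with $N_r\ge(1-\epsilon)\omega$ contributes at most $d_r\rho_1/((1-\epsilon)\omega)$. Any other row contributes at most $\rho_1$, and the expected number of such rows is $o(\Lambda)$. As $\sum_rd_r=\omega X$, we get $(\rho-\rho_1/(1-\epsilon))\,\mathbb EX\le o(\Lambda)$. Now take $\epsilon$ small. ∎

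## III. Seed and barrier exponents

Until Section IV-B we take $K=\{0,\dots,\omega-1\}$, and measure position in units of $\omega$ sites. A *profile* is a density $\lambda\ge0$ of starting positions, taken to be 1 wherever it is not specified. Its cost is
$$J(\lambda)=\int h(\lambda(y))\,dy,\qquad h(v)=v\ln v-v+1.$$
By Mogulskii's theorem [13, Thm. 5.1.2], the rescaled partial sums of the $n_x$ on a bounded interval satisfy a large deviation principle in the uniform norm, with speed $\omega$. The rate function has compact level sets. It equals $J(\lambda)$ on an absolutely continuous path with derivative $\lambda$, and is infinite on other paths.

For a column at the origin, the left side of (2) becomes
$$\mathcal S(\lambda)=\int_0^1\frac{dx}{\nu+\int_{x-1}^x\lambda}\qquad\text{or}\qquad\mathcal B(\lambda)=\int_0^1\frac{dx}{\nu+\int_0^x\lambda}.$$
The first applies when nothing has been decoded, and the second when everything to the left has been decoded. Note that $\mathcal S(1)=\rho_0$ and $\mathcal B(1)=\rho_1$. For $\rho\in[\rho_0,\rho_1]$, define
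$$E_s(\rho)=\min\{J(\lambda):\mathcal S(\lambda)\ge\rho\},\qquad E_b(\rho)=\min\{J(\lambda):\mathcal B(\lambda)\le\rho\},\tag{3}$$
over profiles on $[-1,1]$ and $[0,1]$ respectively.

**Lemma 2.** *Both minima are attained. A minimizer for $E_s$ has $\lambda\le1$, and one for $E_b$ has $\lambda\ge1$. The function $E_s$ is continuous and strictly increasing with $E_s(\rho_0)=0$. The function $E_b$ is continuous and strictly decreasing with $E_b(\rho_1)=0$. Hence there is a unique $\rho^*=2R^*\in(\rho_0,\rho_1)$ with*
$$E_s(\rho^*)=E_b(\rho^*)=:E^*.\tag{4}$$

*Proof:* Both $\mathcal S$ and $\mathcal B$ are continuous functions of the path in the uniform norm. Compactness of the level sets gives attainment, and lower semicontinuity in $\rho$. Both functionals decrease with $\lambda$, so comparison with $\min(\lambda,1)$ and $\max(\lambda,1)$ gives the stated bounds.

A minimizer for $E_s$ is not zero: since $\rho_1<1/\nu$, a small positive constant is feasible and cheaper. Multiplying a minimizer by $1-t$ (for $E_s$) or $1+t$ (for $E_b$) therefore makes the constraint strict. It changes $J$ by $o(1)$ as $t\to0$, which gives upper semicontinuity.

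Replacing $\lambda$ by $(1-t)\lambda+t$ multiplies $J$ by at most $1-t$, and changes $\mathcal S$ and $\mathcal B$ by $O(t)$. As $J$ vanishes only at $\lambda=1$, this gives strict monotonicity. It also shows that the constraints hold with equality at a minimizer. ∎

### A. Solution of the variational problems

Both problems reduce to equations involving elementary integrals.

**Lemma 3.** *Let $\rho_0<\rho<\rho_1$.*

*1) Every minimizer for $E_s(\rho)$ is even and is increasing on $[0,1]$. With $\lambda_0=\lambda(0)>0$, it satisfies*
$$\lambda(y)\lambda(1-y)=\lambda_0,\qquad0\le y\le1.\tag{5}$$
*Write $A(\theta)=a-2e^{-\theta_0}\cosh\theta$. Then $E_s(\rho)$ is the least value of $2-a+2\nu\theta_0$ over the solutions $(a,\mu,\theta_0)$, with $\mu,\theta_0,A(\theta_0)>0$, of*
$$\int_{-\theta_0}^{\theta_0}\frac{d\theta}{A}=\rho,\qquad\mu\int_{-\theta_0}^{\theta_0}\frac{d\theta}{A^2}=1,\qquad\frac{2\mu}{A(\theta_0)}=2\nu+a-\mu\rho.\tag{6}$$

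*2) We have $E_b(\rho)=1-a-\nu\ln(a+\mu/\nu)$, where now $a=1-\mu/u_1$, and $\mu>0$, $u_1>\nu$ solve*
$$\int_\nu^{u_1}\frac{du}{au+\mu}=\rho,\qquad\int_\nu^{u_1}\frac{u\,du}{au+\mu}=1.\tag{7}$$

*Proof:* 1) Let $\lambda$ be a minimizer, and put
$$u(x)=\nu+\int_{x-1}^x\lambda,\qquad k(y)=\int_{[y,y+1]\cap[0,1]}u^{-2}.$$
Convexity of $\mathcal S$ gives $\mathcal S(\tilde\lambda)\ge\mathcal S(\lambda)-\int k(\tilde\lambda-\lambda)$. So every $\tilde\lambda$ with $\int k\tilde\lambda=\int k\lambda$ is feasible. Since $0<\int k\lambda<\int k$, one such profile is $e^{-\mu k}$ for some $\mu>0$. It is the unique pointwise minimizer of $h(\tilde\lambda)+\mu k\tilde\lambda$. Hence $\lambda=e^{-\mu k}$.

For $x\in[0,1]$, put $\lambda_+(x)=\lambda(x)$ and $\lambda_-(x)=\lambda(x-1)$. Then $\lambda_\pm=e^{-\theta_0\pm\theta}$, where
$$\theta_0=\frac\mu2\int_0^1u^{-2},\qquad\theta(x)=-\theta_0+\mu\int_0^xu^{-2}.$$
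Since $u'=\lambda_+-\lambda_-$, we have $(\lambda_++\lambda_-)'=\mu u'/u^2$. Thus $\lambda_++\lambda_-=a-\mu/u$ for a constant $a$. It follows that $u=\mu/A(\theta)$ and $dx=\mu\,d\theta/A(\theta)^2$. As $A$ is even, $\theta(1-x)=-\theta(x)$. This proves the symmetry, the monotonicity and (5).

The first two equations in (6) say that $\mathcal S(\lambda)=\rho$ and $\int dx=1$. The third equates two expressions for the total mass:
$$\int_0^1(\lambda_++\lambda_-)=a-\mu\rho=2(u(0)-\nu).$$
Integration by parts gives
$$\int_{-1}^1\lambda\ln\lambda=-2\theta_0(u(0)-\nu)+\int_0^1\theta u'=2\nu\theta_0-\mu\rho,$$
so $J(\lambda)=2-a+2\nu\theta_0$. Conversely, the same formulas turn any solution of (6) into a feasible profile with this cost.

2) This problem is convex and strictly feasible. So a minimizer also minimizes $J+\mu\mathcal B$ for some $\mu\ge0$, and $\mu>0$ because $\lambda\ne1$. With $u(x)=\nu+\int_0^x\lambda$, stationarity gives $\ln\lambda(x)=\mu\int_x^1u^{-2}$. Hence $\lambda'=-\mu u'/u^2$, so
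$$\lambda=u'=a+\mu/u,\qquad\lambda(1)=1.$$
Changing variables from $x$ to $u$ gives (7), with $u_1=u(1)$. By convexity, any solution of (7) gives a minimizer. Finally,
$$\int_0^1\lambda\ln\lambda=\int_\nu^{u_1}\ln\Big(a+\frac\mu u\Big)du=\mu\rho-\nu\ln\Big(a+\frac\mu\nu\Big),\qquad\int_0^1\lambda=a+\mu\rho,$$
which gives the formula for $E_b$. ∎

### B. The cheapest seed launches a wave

The definition of $E_s$ only asks that the central column decode. We now show that decoding then continues outwards.

For an even profile, let $F(y)=\int_0^y\lambda$. Suppose that the columns in $(-z,z)$ have been decoded. At row $x\in[z,z+1]$, the column at $z$ sees the interference
$$f_z(x)=F(x)-F(z)+\big(F(1-x)-F(z)\big)_+.$$
Its test value is $G(z)=\int_z^{z+1}dx/(\nu+f_z(x))$.

**Lemma 4.** *Let $\rho_0<\rho\le\rho^*$, and let $\lambda$ be a minimizer for $E_s(\rho)$. Then $G(z)\ge\rho$ for all $z\ge0$. Moreover, $\rho^*<3$.*

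*Proof:* Recall that $\lambda_0\le\lambda\le1$. If $z\ge\frac12$, then $f_z(x)\le x-z$, so $G(z)\ge\rho_1>\rho$. For $z\le\frac12$ we prove two bounds, and then show that they cover all cases.

1) *If $z\le2\lambda_0/(1+\lambda_0)$, then $G(z)\ge G(0)=\rho$.*

The function $u(t)=\nu+F(t)+F(1-t)$ is symmetric about $\frac12$ and decreasing on $[0,\frac12]$. Put
$$\xi(t)=(1+\lambda_0)\min(t,z)-(1-\lambda_0)z.$$
For $t\in[z,\frac12]$ and $x\in\{t,1-t\}$, we have $\nu+f_z(x)=u(t)-2F(z)\le u(t)-\xi(t)$. The remaining rows are $x=1+z-2t$ with $t\in[0,z]$. For these,
$$\nu+f_z(x)\le\nu+F(1-t)+(z-t)-F(z)\le u(t)-\xi(t).$$
Therefore
$$G(z)\ge2\int_0^{1/2}\frac{dt}{u-\xi}\ge G(0)+2\int_0^{1/2}\frac{\xi}{u^2}\ge G(0)+4\int_0^{1/2}\xi\,\int_0^{1/2}u^{-2}.$$
The second step uses convexity of $1/v$. The third is Chebyshev's integral inequality, as $\xi$ and $u^{-2}$ are both nondecreasing. The claim follows from
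$$\int_0^{1/2}\xi=\frac z2\big(2\lambda_0-(1+\lambda_0)z\big)\ge0.$$

2) *If $z\ge\lambda_0/2$, then $G(z)\ge1/(\nu+\frac12)$.*

Put $d=1-2z\le1-\lambda_0$. By (5) and $\lambda\le1$, we have $\lambda(y)+\lambda(1-y)\le1+\lambda_0$. Hence, on $[z,1-z]$,
$$f_z\le f_z(z)=\int_z^{1-z}\lambda\le\frac{1+\lambda_0}2\,d.$$
On the remaining interval, of length $1-d$, the slope of $f_z$ is at most 1. Thus
$$\int_z^{z+1}f_z\le\frac{1+\lambda_0}2\,d+\frac{(1-d)^2}2\le\frac12,$$
and Jensen's inequality gives the claim.

3) *If $\lambda_0<\frac13$, then $\rho<1/(\nu+\frac12)$.*

Let $q=3^{-1/2}$. The function $v\ln v-q\ln q$ is nonpositive on $[\frac13,q]$ and nonnegative on $[q,1]$. So $h(v)-(q\ln q)\ln v$ is minimized over $[\frac13,1]$ at $v=q$. It follows that $h(v_1)+h(v_2)\ge2h(q)$ when $v_1,v_2\le1$ and $v_1v_2=\frac13$. The same holds when $v_1v_2<\frac13$, since $h$ decreases on $[0,1]$. By (5) and $\rho\le\rho^*$,
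$$E_b(\rho)\ge E_s(\rho)=\int_0^1\big[h(\lambda(y))+h(\lambda(1-y))\big]dy\ge2h(q)>0.211.\tag{8}$$

We now exhibit a cheaper profile. Set
$$a=0.79,\qquad\rho^\circ=\frac{\ln(1/0.21)}{0.79}<2,\qquad u_1=\frac a{1-0.21\rho^\circ},\qquad\mu=0.21u_1.$$
These values solve (7) with $(\nu,\rho)$ replaced by $(0,\rho^\circ)$. Let $v$ be the increasing solution of $v'=a+\mu/v$ with $v(0)=0$. The computation in Lemma 3 gives $v(1)=u_1$, $\int_0^1dx/v=\rho^\circ$ and $J(v')=1-a=0.21$.

By (8), the profile $v'$ is not feasible for $E_b(\rho)$. Concavity of $s\mapsto s/(1+\nu s)$ now gives
$$\rho<\mathcal B(v')=\int_0^1\frac{1/v}{1+\nu/v}\,dx\le\frac{\rho^\circ}{1+\nu\rho^\circ}<\frac1{\nu+1/2}.$$

If $\lambda_0\ge\frac13$, part 1 covers all $z\le\frac12$, and $\rho=\mathcal S(\lambda)\le1/(\nu+\frac13)$. If $\lambda_0<\frac13$, part 1 covers $z\le\lambda_0/2$, and parts 2 and 3 cover the rest. In both cases $G\ge\rho$ and $\rho<3$. ∎

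## IV. Asymptotic state evolution analysis

### A. Contiguous columns

**Proposition 1.** *Let $K=\{0,\dots,\omega-1\}$. Suppose that $\omega\to\infty$, $\Lambda/\omega\to\infty$ and $(\ln\Lambda)/\omega\to\alpha\in[0,\infty]$. Define $R_{\rm tb}\in[R_0,R^*]$ and $R_{\rm term}\in[R^*,\mathcal C]$ by*
$$E_s(2R_{\rm tb})=E_b(2R_{\rm term})=\min(\alpha,E^*).$$
*Then the recursion (1) satisfies the following, with convergence in probability.*

1. *For the tail-biting chain, $\mathcal E\to0$ if $R<R_{\rm tb}$, and $\mathcal E\to1$ if $R>R_{\rm tb}$.*
2. *For the terminated chain, $\mathcal E\to0$ if $R<R_{\rm term}$, and $\mathcal E\to1$ if $R>R_{\rm term}$.*
3. *If $\alpha\ge E^*$, both thresholds equal $R^*$, where $R_0<R^*<\min(\mathcal C,3/2)$.*

**Remark 1.** With evenly staggered columns, the two thresholds are $R_0$ and $\mathcal C$ for every $\alpha$. When $\alpha>0$, randomness therefore helps the tail-biting chain and harms the terminated one. Since $R^*$ is bounded, the loss $\mathcal C-R^*$ tends to infinity with snr.

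For the proof we name two local events. Site $x$ is a *trigger* if it passes the test (2) when no column has been decoded. It is an *obstacle* if
$$\sum_{k=0}^{\omega-1}\frac1{\nu\omega+n_x+\dots+n_{x+k}}\le\rho.$$
If $x$ is not an obstacle and the preceding $\omega-1$ sites are decoded, then $x$ is decoded by the next iteration. So a decoded stretch of $\omega$ sites extends to the right until it meets an obstacle.

**Lemma 5.** *Let $\rho,\rho'\in(\rho_0,\rho_1)$, and let the counts be i.i.d. on $\mathbb Z$.*

1. *A given site is a trigger with probability at most $e^{-\omega(E_s(\rho)-o(1))}$. It is an obstacle with probability at most $e^{-\omega(E_b(\rho)-o(1))}$.*
2. *Let $\rho<\rho'\le\rho^*$. There is an event, called a seed at $x$, of probability at least $e^{-\omega(E_s(\rho')+o(1))}$. On it, all columns within distance $\omega$ of $x$ decode in $O(1)$ iterations.*
3. *Let $\rho'<\rho$. There is an event, called a left barrier at $x$, of probability at least $e^{-\omega(E_b(\rho')+o(1))}$. On it, $g(x',[x,x+2\omega])\le\rho$ for all $x'\in[x,x+\omega]$.*

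*These events depend only on the sites within distance $3\omega$ of $x$.*

*Proof:* The trigger sum is $\mathcal S$ evaluated on the rescaled partial-sum path. The obstacle sum differs from $\mathcal B$ of the corresponding path by at most $1/(\nu\omega)$. Part 1 follows from the large deviation upper bound and the continuity in Lemma 2.

Say that the counts are *$\epsilon$-close* to $\lambda$ if, for every interval $I\subseteq[-3,3]$, the number of columns starting in $x+\omega I$ is within $\epsilon\omega$ of $\omega\int_I\lambda$. For fixed $\epsilon$, this has probability at least $e^{-\omega(J(\lambda)+o(1))}$.

For part 2, take the counts $\epsilon$-close to a minimizer for $E_s(\rho')$. Suppose that all columns at distance less than $z\omega$ from $x$ are decoded, where $0\le z\le1$. Consider a site at distance between $z\omega$ and $(z+\epsilon)\omega$, on either side. As $1/(\nu+v)$ is bounded and Lipschitz for $v\ge0$, its test value is at least $G(z)-O(\epsilon)-o(1)$, with constants depending only on $\nu$. By Lemma 4, $G(z)\ge\rho'$, so the site decodes if $\epsilon$ is small. Starting from $z=0$, we need $O(1/\epsilon)$ iterations.

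For part 3, take the counts $\epsilon$-close to a minimizer $\lambda\ge1$ for $E_b(\rho')$, and put $u(s)=\nu+\int_0^s\lambda$. For $x'=x+\omega y$ with $y\in[0,1]$,
$$g(x',[x,x+2\omega])\le\int_y^1\frac{ds}{u(s)}+\frac y{\nu+1}+O(\epsilon)+o(1).$$
The sum of the first two terms is convex in $y$, since $u$ is increasing. Its values at the endpoints are $\rho'$ and $\rho_0$, both less than $\rho$. Now take $\epsilon$ small. ∎

The rule (2) is invariant under reflection of the sites. We call the mirror image of a left barrier a *right barrier*.

*Proof of Proposition 1:* We first prove two statements that hold for both chains. In each, we choose $0<\gamma<\min(\alpha,E^*)$ and set $d=\lceil e^{\gamma\omega}\rceil=o(\Lambda)$. It suffices to consider a site $x$ at distance more than $2d$ from any end of the chain.

(A) *If $\rho_0<\rho<\rho^*$ and $E_s(\rho)<\alpha$, then $\mathcal E\to0$.*

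Choose $\rho'\in(\rho,\rho^*)$ and $\gamma$ so that $E_s(\rho')<\gamma$. The interval $[x-d,x]$ contains $\Theta(d/\omega)$ disjoint stretches of $6\omega+1$ sites, which are independent. By Lemma 5, w.h.p. one of them is a seed. Since $\gamma<E^*<E_b(\rho)$, a union bound shows that w.h.p. the interval contains no obstacle. The wave from the seed then reaches $x$.

(B) *If $\rho^*<\rho<\rho_1$ and $E_b(\rho)<\alpha$, then $\mathcal E\to1$.*

Choose $\rho'\in(\rho^*,\rho)$ and $\gamma$ so that $E_b(\rho')<\gamma$. In the same way, w.h.p. there is a left barrier at some $x_1\in[x-d,x-d/2]$ and a right barrier at some $x_2\in[x+d/2,x+d]$. Since $\gamma<E^*<E_s(\rho)$, w.h.p. there is no trigger in $[x-d,x+d]$.

Then $I=[x_1,x_2]$ is a stopping set. Indeed, the barriers give $g(x',I)\le\rho$ within distance $\omega$ of either end. For any other $x'\in I$, all interfering columns start in $I$, and $g(x',I)\le\rho$ because $x'$ is not a trigger.

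By monotonicity, it is enough to treat rates close to each claimed threshold.

1) Let $R<R_{\rm tb}$. If $\alpha>0$, apply (A). If $\alpha=0$, then $\rho<\rho_0$, and each site is a trigger w.h.p. by the law of large numbers.

Let $R>R_{\rm tb}$. If $\alpha\ge E^*$, apply (B). Otherwise $E_s(\rho)>\alpha$, so w.h.p. the chain has no trigger and nothing decodes.

2) Let $R<R_{\rm term}$. If $\alpha\ge E^*$, apply (A). Otherwise $E_b(\rho)>\alpha$, so w.h.p. the chain has no obstacle. (The absence of columns beyond site $\Lambda$ cannot create one.) Decoding then proceeds from site 1 to site $\Lambda$.

Let $R>R_{\rm term}$. Apply (B) if $\alpha>0$, and Lemma 1 if $\alpha=0$.

3) This follows from Lemmas 2 and 4. ∎

**Remark 2.** In the tail-biting chain with $R_0<R<R_{\rm tb}$, all but a vanishing fraction of the columns decode at iteration $e^{(E_s(2R)+o(1))\omega}$. For the upper bound, (A) uses $O(d)$ iterations, and $\gamma$ can be taken arbitrarily close to $E_s(2R)$. For the lower bound, a column decoded by iteration $t$ lies within $t\omega$ sites of a trigger.

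### B. Comb-shaped columns

The threshold $R^*$ is below capacity because a wave on a line cannot avoid an obstacle. We now give each column $w$ bursts of $w$ rows. This makes the chain locally two-dimensional, so the wave can pass around obstacles.

**Proposition 2.** *For every $R<\mathcal C$ there are an integer $b$ and a constant $\alpha_0$, depending only on $R$ and snr, with the following property. Let $\omega=w^2$ and*
$$K=\{i+bwj:\ 0\le i,j<w\}.$$
*For the tail-biting chain with $\Lambda\ge e^{\alpha_0\omega}$, the recursion (1) gives $\mathcal E\to0$ in probability as $w\to\infty$.*

**Remark 3.** All columns have the same shape and power, and each spans fewer than $b\omega$ rows. By Lemma 1, the range of rates cannot be extended beyond $\mathcal C$.

*Proof:* Choose an integer $D$ so large that $\delta=1/D$ satisfies
$$\int_0^1\frac{dv}{\nu+v+7\delta}>\rho,\tag{9}$$
and put $\ell=2D+6$. Represent index $x_0+i+bwj$, for $0\le i<bw$, by the point $(i/w,j/w)$ of a vertical strip of width $b$. The strip has $\omega$ sites per unit area. Away from its edges, a column at $y$ covers the lattice points of $y+Q$, where $Q=[0,1)^2$.

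We will take $b$ to be a multiple of $\ell$. Divide the strip into $\ell\times\ell$ tiles. Call a tile *regular* if each convex subset $V$ of it contains at most $\omega(\operatorname{area}(V)+\delta)$ columns.

1) *A tile is irregular with probability at most $e^{-c\omega}$ for large $w$, where $c>0$ depends only on $D$.*

Divide the tile into a fixed number of small squares. A convex subset $V$ has perimeter at most $4\ell$. So, if the squares are small enough, those meeting $V$ have total area at most $\operatorname{area}(V)+\delta/2$. The tile is then regular unless some square holds more than $(1+\delta/(2\ell^2))\,\omega$ times its area in columns. The Chernoff bound gives the claim.

2) *Take two adjacent regular tiles, and let $w$ be large. If the disc of radius $D$ about the centre of one contains no undecoded column, then the same eventually holds for the other.*

Let $p$ lie on the segment joining the centres, and suppose that the disc of radius $D$ about $p$ is decoded. Take a site $y$ with $D<|y-p|\le D+\delta$, and put $e=(y-p)/|y-p|$. An undecoded column at $y'$ that shares a row with $y$ lies in the two tiles. It satisfies $|y'-y|^2<2$ and $|y'-p|>D$. Expanding $|y'-p|^2$ gives
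$$\langle y'-y,e\rangle>-\frac{(D+\delta)^2-D^2+2}{2D}\ge-3\delta.$$

So the undecoded columns covering row $y+q$ start at points $y+q-q'$, where $q'\in Q$ and $\langle q',e\rangle<\langle q,e\rangle+3\delta$. These points form a convex set. Let $\Phi$ be the distribution function of $\langle q',e\rangle$ for $q'$ uniform on $Q$. It is $\sqrt2$-Lipschitz. By regularity of the two tiles, the number of such columns is at most
$$\omega\big(\Phi(\langle q,e\rangle)+3\sqrt2\,\delta+2\delta\big).$$
Summing over the lattice points $q\in Q$, the test value at $y$ is at least
$$\frac1\omega\sum_q\frac1{\nu+\Phi(\langle q,e\rangle)+7\delta}=\int_0^1\frac{dv}{\nu+v+7\delta}+O(1/w),$$
uniformly in $e$. Here we used that $\Phi(\langle q,e\rangle)$ is uniform on $[0,1]$ when $q$ is uniform on $Q$. By (9), the disc of radius $D+\delta$ about $p$ decodes. Moving $p$ in steps of length $\delta$ proves the claim.

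3) *A given site is w.h.p. joined to an empty tile by a path of regular tiles.*

Choose an integer $m$ with $c(m+1)>\ell^2+1$. Set $b=(2m+1)\ell$ and $\alpha_0=\ell^2+2$. Group the tiles into $b\times b$ blocks, and consider $H=\lceil e^{(\ell^2+1)\omega}\rceil$ consecutive blocks. They use $b^2\omega H\le\Lambda$ distinct sites, so their tiles are independent. Choose $x_0$ so that the given site is the centre of a tile in the first block. The following hold w.h.p.

- Every tile of the first block is regular, by part 1.
- Some block consists of regular tiles, one of which is empty. Each block has this property with probability at least $\frac12e^{-\ell^2\omega}$.
- No block has more than $m$ irregular tiles. This fails with probability $O(He^{-c(m+1)\omega})$.

A block is $2m+1$ tiles wide and high. So each block has a horizontal line of regular tiles, and any two consecutive blocks share a vertical line of regular tiles. These lines join the block containing the empty tile to the first block.

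The disc in the empty tile contains no undecoded column. Applying part 2 along the path shows that the given site decodes w.h.p. Hence $\mathcal E\to0$. ∎

## V. Numerical evaluation

The following values come from solving (4), (6) and (7) numerically, and are not used in any proof. Rates are in bits. The first row uses the signal-to-noise ratio of the simulations in [3], and the second sets $\nu=0$ in the equations.

| snr | $R_0$ | $R^*$ | $\mathcal C$ | $E^*$ |
|---|---|---|---|---|
| 15 | 0.68 | $\approx1.14$ | 2 | $\approx0.17$ |
| $\infty$ | 0.72 | $\approx1.4$ | $\infty$ | $\approx0.22$ |

At $\text{snr}=15$, random contiguous shifts on a long chain recover about a third of the gap between the uncoupled threshold and capacity. To first order in the exponent, termination stops affecting the threshold at chain length $e^{0.17\omega}$.
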